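\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\spec}{spec}
\numberwithin{equation}{section}

\title[A Newton-type algorithm with a universal global rate]{A Newton-type algorithm on spheres with a universal global convergence rate to critical points of any prescribed index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Newton-type algorithms for the function $\langle Ax,x\rangle/2$ on the unit sphere of a Euclidean or Hilbert space, where $A$ is self-adjoint and bounded below. We introduce a variant of New Q-Newton's method which has no line search, no random perturbation and no parameter other than an integer $j$. Let $\lambda_j$ be the $j$-th eigenvalue of $A$ and $P$ the projection onto its eigenspace. The sequence $\{x_k\}$ constructed by the algorithm has the following properties:

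- Convergence guarantee: If $\lambda_j$ is isolated, then $\{x_k\}$ converges to an eigenvector for $\lambda_j$ if and only if $Px_0\neq0$.

- Universal rate: Every step divides $\|(A-\lambda_j)x_k\|^2/\|Px_k\|^2$ by at least $2$, whatever the dimension, the spectrum and the index. The constant $2$ is sharp.

- Local rate: For a simple isolated eigenvalue, the algorithm eventually coincides with the Rayleigh quotient iteration and converges cubically.

In $\R^n$, a random initial point therefore gives any prescribed eigenvalue to relative accuracy $\epsilon$ in $\log_2n+2\log_2(1/\epsilon)+O(1)$ steps. The tools are eigenvalue interlacing, which replaces the Stable-Center manifold theorem, and an inequality for spectral measures. They also give the exact basin of the minimum for Truong's Riemannian New Q-Newton's method with positive parameters.
\end{abstract}
\maketitle

\section{Introduction}

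Let $A$ be a real symmetric matrix, or more generally a self-adjoint operator, bounded below, on a real Hilbert space $X$. We consider
$$f(x)=\tfrac12\ip{Ax}{x},\qquad \|x\|=1 .$$
The critical points of $f$ are the unit eigenvectors of $A$. If the eigenvalues are $\lambda_1<\lambda_2<\dots$, then an eigenvector for $\lambda_j$ has Morse index $j-1$. This is the basic example of a non-convex problem on a manifold. It has saddle points of every index, and they can be arbitrarily badly conditioned.

It is also the example on which Truong \cite{truong} tests Riemannian New Q-Newton's method. In the experiments there, the method reaches the minimum within ten steps and without line search, while Newton's method can end at other critical points. The general theory in \cite{truong} does not account for this. Its convergence guarantee relies on a line search. Its avoidance of saddle points holds for random parameters and outside an unspecified null set, and is only local in infinite dimensions. There is no global bound on the number of steps.

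One can ask three things of an algorithm for this problem.

{\bf Task 1: Global convergence to the minimum.} Determine exactly the initial points from which the algorithm converges to a minimiser.

{\bf Task 2: A global rate which is independent of conditioning.} Bound the total number of steps, including those spent near saddle points, independently of the gaps in the spectrum.

{\bf Task 3: Finding a saddle point of prescribed index.} Do the same when the target is the $j$-th eigenvector. In this case $f$ cannot serve as a merit function.

This paper solves the three tasks with a single algorithm and a single inequality.

\subsection{Newton's method and its modifications on the sphere}
For a unit vector $x$ in the domain $D(A)$, put
$$\rho=\ip{Ax}{x},\qquad g=Ax-\rho x,\qquad Hu=(A-\rho)u-\ip{g}{u}x\quad(u\in D(A)\cap x^\perp).$$
Then $g$ and $H$ are the Riemannian gradient and Hessian of $f$ at $x$. Every algorithm below chooses a vector $w\in x^\perp$ and moves to
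\begin{equation}\label{update}
x_+=\frac{x-w}{\sqrt{1+\|w\|^2}}.
\end{equation}

Newton's method, $w=H^{-1}g$, is the Rayleigh quotient iteration \cite{shub}. It converges cubically, and from almost every initial point \cite{parlett,batterson}. However, every eigenvector attracts it, so its limit cannot be prescribed.

For minimisation, one replaces $H$ by its absolute value $|H|$. This is the saddle-free Newton method of Dauphin et al. \cite{dauphin}. New Q-Newton's method \cite{truong-etal,truong} and its simplified version \cite{truong} use, respectively,
\begin{equation}\label{nqn}
w=\big|H+\delta\|g\|^{\tau}\big|^{-1}g\qquad\text{and}\qquad w=\big(|H|+\delta\|g\|^{\tau}\big)^{-1}g,
\end{equation}
with $\tau>1$ and possibly with damping. For general functions, Paternain, Mokhtari and Ribeiro \cite{paternain} showed that a method of this type, with added noise, leaves the neighbourhood of a non-degenerate saddle point in logarithmic time. A regularised version with a perturbation step is analysed in \cite{rsfn}. Trust-region methods converge globally to critical points \cite{abg}. First order methods for extreme eigenvectors can have global linear rates (see \cite{extremal} for a recent one), but in high dimension these rates must deteriorate with the spectral gap \cite{simchowitz}.

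To search for saddle points, one reverses the step along the lowest eigenvectors of the Hessian. This idea underlies eigenvector following in chemistry \cite{cerjan,helgaker}, the gentlest ascent dynamics \cite{e-zhou} and high-index saddle dynamics \cite{yin}. Levitt and Ortner \cite{levitt} showed that methods of the gentlest ascent type do not converge globally on general functions.

\subsection{A variant of New Q-Newton's method with prescribed index}
We write $\lambda_1(B)\le\lambda_2(B)\le\dots$ for the min-max values of an operator $B$, recalled in Section \ref{prelim}. For a matrix these are the eigenvalues with multiplicity, followed by $+\infty$. Let $S_j$ be equal to $-Id$ on the spectral subspace of $H$ for $(-\infty,\lambda_j(H))$, and to $Id$ on its orthogonal complement. Thus $S_1=Id$, and when there are no ties $S_j$ reverses the $j-1$ lowest eigenvectors of $H$.

\begin{definition}\label{algorithm}
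(Indexed New Q-Newton's method.) Fix $j\ge1$ and a unit vector $x_0\in D(A)$. Given $x=x_k$, let $x_{k+1}=x$ if $g=0$. Otherwise define $x_{k+1}$ by \eqref{update}, with $w$ chosen as follows.

(N) If $H$ has a bounded inverse and Morse index $j-1$, and $\|H^{-1}g\|\le1$, then $w=H^{-1}g$.

(Q) In all other cases, $w=S_j\big(|H|+\|g\|\big)^{-1}g$.
\end{definition}

{\bf Motivation.} For $j=1$, step (Q) is the second rule in \eqref{nqn} with $\delta=\tau=1$. Regularisation by $\|g\|$ was used for convex functions by R. Polyak \cite{polyak}. Here it makes the algorithm invariant under $A\mapsto cA+d$ for $c>0$, and it ensures $\|w\|\le1$. Step (N) only serves to improve the local rate from quadratic to cubic.

{\bf Practical implementation.} The exact step (Q) costs about as much as diagonalising $A$, and the gradient and Hessian at one point already determine $A$ up to a constant. So our results do not provide a faster eigenvalue solver. They describe the global behaviour of a general purpose rule, which makes sense for any $C^2$ function and does not exploit that $f$ is quadratic. For $j=1$, the diagonalisation can be replaced by linear solves, see Proposition \ref{inexact}.

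\subsection{The main results}
Assume that $\lambda=\lambda_j(A)$ is an eigenvalue. Let $P$ be the orthogonal projection onto its eigenspace, and let $\Gamma\ge0$ be the distance from $\lambda$ to $\spec(A)\setminus\{\lambda\}$. For $x\in D(A)$ with $Px\ne0$, define
$$\Phi(x)=\frac{\|(A-\lambda)x\|}{\|Px\|}.$$

\begin{theorem}\label{main}
Let $A$ be self-adjoint and bounded below, possibly unbounded, and let $\{x_k\}$ be constructed by Indexed New Q-Newton's method.

1) For Convergence guarantee: assume that $Px_0\neq0$.

1i) For all $k$, the vector $Px_k$ is a positive multiple of $Px_0$, and
\begin{equation}\label{halving}
\Phi(x_{k+1})^2\le\tfrac12\,\Phi(x_k)^2 .
\end{equation}
In particular, $|\rho_k-\lambda|^2+\|g_k\|^2\le2^{-k}\Phi(x_0)^2$.

1ii) If $\Gamma>0$, then $\{x_k\}$ converges in norm to $v=Px_0/\|Px_0\|$, and
$$\tan\angle(x_k,v)\le\Phi(x_k)/\Gamma,\qquad \Phi(x_{k+1})\le\sqrt2\,\Phi(x_k)^2/\Gamma .$$

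1iii) If moreover $\lambda$ is simple and $0<\Phi(x_k)\le\Gamma/4$, then step (N) is taken, and $\Phi(x_{k+1})\le3\Phi(x_k)^3/\Gamma^2$.

2) For the exceptional set: if $Px_0=0$, then $Px_k=0$ for all $k$.

Parts 1i), 1ii) and 2) also hold if step (Q) is used at every iteration.
\end{theorem}

The closest precedents for \eqref{halving} known to us are the monotonicity of the residual in the Rayleigh quotient iteration, due to Parlett and Kahan (see \cite{parlett}), and the universal linear rate of the QL algorithm with Wilkinson's shift \cite{hoffmann}. Neither controls which eigenvalue is found. Dividing by the component along the target is borrowed from the usual analysis of the power method. We do not know of an earlier global rate, independent of the spectrum, for a saddle-free Newton or eigenvector following method on this problem.

\begin{theorem}\label{random}
Let $X=\R^n$ with $n\ge2$, let $\Delta=\lambda_n(A)-\lambda_1(A)>0$, and let $x_0$ be uniformly distributed on the sphere. Let $0<p<1$ and $0<\epsilon\le1/2$. For each $j\le n$, the following hold with probability at least $1-p$.

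1) If $k\ge\log_2n+2\log_2\frac1{p\epsilon}$, then $|\rho_k-\lambda_j|\le\epsilon\Delta$ and $\|g_k\|\le\epsilon\Delta$.

2) If $k\ge\log_2n+2\log_2\frac{\Delta}{p\Gamma}+\log_2\log_2\frac1\epsilon+5$, then $\tan\angle(x_k,v)\le\epsilon$.
\end{theorem}

Proposition \ref{sharp} shows that the constant in \eqref{halving}, the order $\log n$ and the exponent $\tau=1$ are optimal. The method of proof also settles Task 1 for the original algorithms \eqref{nqn}, and gives global convergence for first order saddle search.

\begin{theorem}\label{existing}
Let $X=\R^n$.

1) Fix $\tau>0$, $0<c\le1$ and a finite set $\mathcal D$ of positive numbers. At each step let $\widehat w$ be given by one of the rules \eqref{nqn}, with any $\delta\in\mathcal D$ for which it is defined. Use \eqref{update} with $w=t\widehat w$, where $c/\max\{1,\|\widehat w\|\}\le t\le1$. Then for every $x_0$, the sequence converges to the normalised projection of $x_0$ onto the lowest eigenspace which is not orthogonal to $x_0$.

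2) Let $\Delta$ be as in Theorem \ref{random}, and use \eqref{update} with $w=\eta S_jg$, where $0<\eta\le1/\Delta$. If $Px_0\neq0$, then the sequence converges to $Px_0/\|Px_0\|$.
\end{theorem}

Part 1) includes the undamped method, and also the damping rule of Riemannian New Q-Newton's method in \cite{truong}. In contrast with the arguments based on the Lusin $(N^{-1})$ property in \cite{truong,musat}, no parameter has to be generic.

All our results concern quadratic forms. The questions of \cite{truong} on global avoidance of saddle points for general cost functions are not addressed here.

\section{Optimisation/Saddle-finding on the sphere of a Hilbert space}

Throughout this section $x\in D(A)$ is a unit vector, $\lambda=\lambda_j(A)$ is an eigenvalue, and
$$\sigma=\rho-\lambda,\qquad T=H+\sigma .$$
The operator $T$ is the compression of $A-\lambda$ to $x^\perp$. It is used only in the proofs.

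\subsection{Preliminaries on self-adjoint operators}\label{prelim}
Let $B$ be self-adjoint and bounded below. Its min-max values are
$$\lambda_i(B)=\inf_{E}\ \max_{z\in E,\ \|z\|=1}\ip{Bz}{z},$$
where $E$ runs over the $i$-dimensional subspaces of $D(B)$, and $\inf\emptyset=+\infty$. We use the min-max theorem \cite[Section XIII.1]{reed-simon} in this form: the spectrum of $B$ in $(-\infty,\lambda_i(B))$ consists of those numbers $\lambda_1(B),\dots,\lambda_{i-1}(B)$ which lie in that interval, and they are eigenvalues, listed with multiplicity. By the definition, adding a bounded symmetric operator $K$ moves each $\lambda_i(B)$ by at most $\|K\|$.

For $\alpha\in\R$ and $u\in D(A)\cap x^\perp$ we have
\begin{equation}\label{block}
(A-\lambda)(\alpha x+u)=\big(\alpha\sigma+\ip{g}{u}\big)x+(\alpha g+Tu).
\end{equation}
In particular,
\begin{equation}\label{residual}
\|(A-\lambda)x\|^2=\sigma^2+\|g\|^2 .
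\end{equation}
Let $Kz=\ip{z}{x}g+\ip{z}{g}x$, so that $\|K\|=\|g\|$. The operator $A-\rho-K$ is self-adjoint, annihilates $x$, and agrees with $H$ on $D(A)\cap x^\perp$. Hence $H$ is self-adjoint on $x^\perp$, and
\begin{equation}\label{split}
A-\rho-K=0\oplus H .
\end{equation}

\subsection{Some useful results about one step}
The algorithm does not know $\lambda$. The first lemma says that it nevertheless knows the sign of $T$.

\begin{lemma}\label{interlace}
We have $S_jT=|T|$.
\end{lemma}
\begin{proof}
We use Cauchy's interlacing argument. Restricting the infimum to subspaces of $x^\perp$ gives $\lambda_j(T)\ge\lambda_j(A-\lambda)=0$. If $j\geq 2$, every $j$-dimensional subspace of $D(A)$ contains a $(j-1)$-dimensional subspace of $x^\perp$, so $\lambda_{j-1}(T)\le0$. By the min-max theorem, $T\le0$ on its spectral subspace for $(-\infty,\lambda_j(T))$, which is where $S_j=-Id$. On the orthogonal complement, $T\ge\lambda_j(T)\ge0$ and $S_j=Id$.
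\end{proof}

It follows that every spectral component of $-S_jg$ points towards the target. Here is the precise statement.

\begin{lemma}\label{onestep}
Let $\psi$ be a positive Borel function on $\spec(T)$ such that $(1+|s|)\psi(s)$ is bounded. Put $w=S_j\psi(T)g$ and $y=x-w$. Then $y\in D(A)$, and if $Px=0$ then $Py=0$.

Assume now that $a=\|Px\|>0$. Write $v=Px/a=a(x-u)$ with $u\perp x$, so that $\|u\|=\tan\angle(x,v)$. Let $\nu$ be the spectral measure of $T$ for the vector $g$. Then:

1) $g=Tu$ and $\sigma=\ip{g}{u}$. Moreover $\nu(\{0\})=0$, and
\begin{equation}\label{secular}
\int\frac{d\nu(s)}{s}=\sigma,\qquad\int\frac{d\nu(s)}{s^2}\le\|u\|^2 .
\end{equation}

2) $Py=(1+m)Px$, where
$$m=\ip{w}{u}=\int\frac{\psi(s)}{|s|}\,d\nu(s)\ge0 .$$

3) We have
$$\|(A-\lambda)y\|^2=\Big(\sigma-\int\sgn(s)\psi\,d\nu\Big)^2+\int\big(1-|s|\psi\big)^2d\nu .$$
\end{lemma}
\begin{proof}
The bound on $\psi$ gives $w\in D(T)\subset D(A)$. Let $z\in\ker(A-\lambda)$ be orthogonal to $x$. By \eqref{block}, $\ip{g}{z}=0$ and $Tz=0$. Since $S_j\psi(T)$ is a function of $T$, we get $\ip{w}{z}=0$, and so $\ip{y}{z}=0$. If $Px=0$, this applies to all $z\in\ker(A-\lambda)$, and hence $Py=0$. If $Px\neq0$, it applies to all such $z$ orthogonal to $v$, and hence $Py$ is a multiple of $v$.

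1) Apply \eqref{block} to $(A-\lambda)(x-u)=0$. This gives $g=Tu$ and $\sigma=\ip{g}{u}$. Therefore $d\nu=s^2d\nu_u$, where $\nu_u$ is the spectral measure for $u$. The remaining assertions follow, because $\int s\,d\nu_u=\ip{Tu}{u}=\sigma$.

2) We have $\ip{y}{v}=a(1+\ip{w}{u})$. By Lemma \ref{interlace}, $w=|T|\psi(T)u$, which gives the integral formula.

3) By \eqref{block}, $(A-\lambda)y=(\sigma-\ip{g}{w})x+(g-Tw)$, and the two terms are orthogonal. By Lemma \ref{interlace} and $\nu(\{0\})=0$, we have $w=\sgn(T)\psi(T)g$. The formula follows from the spectral theorem.
\end{proof}

We have to compare the quantities in parts 2) and 3), knowing only the mass of $\nu$ and the identity in \eqref{secular}. The next lemma does this pointwise. The number $\kappa$ acts as a Lagrange multiplier for that identity.

\begin{lemma}\label{pointwise}
Let $\sigma\ge0$ and $s\ne0$. Put $t=|s|$, $\psi=1/(1+|s-\sigma|)$, and
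$$\kappa=2\sigma\ \text{ if }\sigma\le1,\qquad\kappa=\frac{2(1+\sigma^2)}{1+\sigma}\ \text{ if }\sigma>1 .$$
Then $L\le R$, where
$$L=\big(\sigma-\sgn(s)\psi\big)^2+(1-t\psi)^2,\qquad R=2(1+\sigma^2)\frac{\psi}{t}+\kappa\Big(\sigma-\frac1s\Big).$$
\end{lemma}
\begin{proof}
Note that $0<\psi\le1$. For $\sigma>1$ we have $\kappa\ge1+\sigma$, and also $\kappa=2\sigma-2+4/(1+\sigma)\geq 2\sigma-2$.

{\bf Case 1: $s<0$.} Here $1/\psi=1+\sigma+t$, so $1-t\psi=(1+\sigma)\psi$. Thus
$$L=(\sigma+\psi)^2+(1+\sigma)^2\psi^2,\qquad\frac1t=\frac{\psi}{1-(1+\sigma)\psi}\ge\psi+\psi^2 .$$
If $\sigma\le1$, then
$$R\ge2(1+\sigma^2)\psi^2+2\sigma(\sigma+\psi+\psi^2)=L+\sigma^2+\sigma^2\psi^2 .$$
If $\sigma>1$, then $R\ge2(1+\sigma^2)\psi^2+\kappa(\sigma+\psi)$. This is at least $L$, since $2(1+\sigma^2)\ge(1+\sigma)^2$ and $\kappa\ge\sigma+\psi$.

{\bf Case 2: $0<s\le\sigma$.} Here $1/\psi=1+\sigma-t$, so $1/(1+\sigma)<\psi\le1$. We have
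$$L=(\sigma-\psi)^2+\big(2-(1+\sigma)\psi\big)^2,\qquad R=\kappa\sigma+\frac\psi t\Big[2(1+\sigma^2)-\kappa(1+\sigma-t)\Big].$$
If $\sigma\le1$, then $t\le1$, and the bracket equals $2(1-\sigma)+2\sigma t\ge2t$. Hence $R\ge2\sigma^2+2\psi$. On the other hand, $(1-t\psi)^2\le1\le(1+\sigma)\psi$ and $\psi^2\le\psi$. Therefore
$$L\le\sigma^2-2\sigma\psi+\psi+(1+\sigma)\psi\le\sigma^2+2\psi\le R .$$
If $\sigma>1$, the bracket equals $\kappa t$, so $R=\kappa(\sigma+\psi)$. As functions of $\psi$, the expression $L$ is convex and $R$ is affine, so it suffices to check the endpoints. At $\psi=1$ we have $L=2(\sigma-1)^2\le2(1+\sigma^2)=R$. At $\psi=1/(1+\sigma)$ we have $L\le\sigma^2+1\le(1+\sigma)(\sigma+\psi)\le R$.

{\bf Case 3: $s>\sigma$.} Here $1/\psi=1-\sigma+t$, so
$$L=(\sigma-\psi)^2+(1-\sigma)^2\psi^2,\qquad R=\kappa(\sigma-\psi)+\frac\psi t\Big[2(1+\sigma^2)-\kappa(1-\sigma)\Big].$$
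If $\sigma\le1$, then $1/t\ge\psi$, and the bracket equals $2-2\sigma+4\sigma^2>0$. Hence
$$R\ge2\sigma^2-2\sigma\psi+(2-2\sigma+4\sigma^2)\psi^2=L+\sigma^2+3\sigma^2\psi^2 .$$
If $\sigma>1$, the bracket is positive, so $R\ge\kappa(\sigma-\psi)$. We have $\kappa-\sigma\ge\max\{1,\sigma-2\}\ge(\sigma-2)\psi$. Thus both $\kappa-\sigma+\psi$ and $\sigma-\psi$ are at least $(\sigma-1)\psi>0$. Their product is therefore at least $(\sigma-1)^2\psi^2$, which says exactly that $\kappa(\sigma-\psi)\ge L$.
\end{proof}

\subsection{Global convergence guarantee for the new algorithm}
We keep the notation of Lemma \ref{onestep}, and assume $Px\ne0$ and $g\ne0$. Since $\Phi$ is invariant under scaling of its argument, $\Phi(x_+)=\Phi(y)$. If $\Gamma>0$, then $\|(A-\lambda)x\|\ge\Gamma\|x-Px\|$, that is
\begin{equation}\label{angle}
\|u\|\le\Phi(x)/\Gamma .
\end{equation}

\begin{proposition}\label{Qstep}
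For $w=S_j(|H|+\|g\|)^{-1}g$ we have
$$\Phi(x_+)^2\le\frac{2m}{(1+m)^2}\,\Phi(x)^2\le\frac12\Phi(x)^2 .$$
If $\Gamma>0$, then also $\Phi(x_+)\le\sqrt2\,\Phi(x)^2/\Gamma$.
\end{proposition}
\begin{proof}
Dividing $A$ by $\|g\|$ changes neither $w$ nor the inequalities, so we may assume that $\|g\|=1$. Then $\nu$ is a probability measure, and Lemma \ref{onestep} applies with $\psi(s)=1/(1+|s-\sigma|)$.

By part 3) of that lemma and Jensen's inequality, $\|(A-\lambda)y\|^2\le\int L\,d\nu$, where $L$ is given by the formula in Lemma \ref{pointwise}. Suppose that $\sigma\ge0$, and integrate $L\le R$. The term containing $\kappa$ has integral $0$ by \eqref{secular}, and we obtain
$$\|(A-\lambda)y\|^2\le2(1+\sigma^2)\,m=2m\,\|(A-\lambda)x\|^2 .$$
The same holds for $\sigma<0$, because $L$, $\psi$, $|s|$ and the identity in \eqref{secular} are invariant under $(s,\sigma)\mapsto(-s,-\sigma)$. Dividing by $\|Py\|^2=(1+m)^2\|Px\|^2$, and using $(1+m)^2\ge4m$, proves the first assertion.

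Let $\Gamma>0$. If $\Phi(x)\ge\Gamma$, the second assertion follows from the first. Otherwise $\|u\|\le1$ by \eqref{angle}, and so $|\sigma|=|\ip{g}{u}|\le1$. This gives $|s|\psi(s)\le1$ for all $s$. Hence $m\le\int s^{-2}d\nu\le\|u\|^2$, and
$$\Phi(x_+)\le\sqrt{2m}\,\Phi(x)\le\sqrt2\,\Phi(x)^2/\Gamma .\qedhere$$
\end{proof}

\begin{proposition}\label{Nstep}
Suppose that the conditions of step (N) hold, and let $w=H^{-1}g$. Then $w$ has the form considered in Lemma \ref{onestep}, and
\begin{equation}\label{newton}
\Phi(x_+)=\frac{|\sigma|}{a}\cdot\frac{\sqrt{m^2+\|w\|^2}}{1+m}\le\frac{|\sigma|}{a}\le\frac{\Phi(x)}{\sqrt2}.
\end{equation}
If $\Gamma>0$, then also $|\sigma|/a\le\Phi(x)^2/\Gamma$.
\end{proposition}
\begin{proof}
Since $H$ is invertible with Morse index $j-1$, we have $S_j=\sgn(H)$. So $w=S_j|H|^{-1}g$, and in particular $m\ge0$. From $Tw=g+\sigma w$ we get
$$\ip{g}{w}=\ip{u}{Tw}=\sigma(1+m).$$
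Thus \eqref{block} gives $(A-\lambda)y=-\sigma(mx+w)$. This proves the equality in \eqref{newton}, and the first inequality follows from $\|w\|\le1$.

Next, $|\sigma|\le|\ip{g}{w}|\le\|g\|$. By \eqref{residual}, this gives $2\sigma^2\le a^2\Phi(x)^2$, which is the second inequality. Finally, $|\sigma|\le\|g\|\,\|u\|\le a\Phi(x)\|u\|$, and we conclude by \eqref{angle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part 2) is contained in Lemma \ref{onestep}, which applies to both kinds of step. The same lemma shows that $Px_k$ is a positive multiple of $Px_0$. If $Px_0\ne0$ and $g_k=0$, then $x_k$ is an eigenvector with $Px_k\ne0$, so $\Phi(x_k)=0$ and there is nothing more to prove. Assume therefore that $g_k\ne0$.

1i) Inequality \eqref{halving} follows from Propositions \ref{Qstep} and \ref{Nstep}. The bound on $\rho_k$ and $g_k$ follows from \eqref{residual} and $\|Px_k\|\le1$.

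1ii) The two inequalities follow from \eqref{angle} and the same propositions. Since $\Phi(x_k)\to0$ and $\ip{x_k}{v}>0$, we get $x_k\to v$.

1iii) Write $x=x_k$. By \eqref{residual}, both $|\sigma|$ and $\|g\|$ are at most $\Phi(x)\le\Gamma/4$. Since $\lambda$ is simple and isolated, $\lambda_{j+1}(A)\ge\lambda+\Gamma$, and $\lambda_{j-1}(A)\le\lambda-\Gamma$ if $j\ge2$. By \eqref{split}, it follows that
$$\lambda_{j+1}(0\oplus H)\ge\Gamma/2,\qquad\lambda_{j-1}(0\oplus H)\le-\Gamma/2\quad(j\ge2).$$
So the eigenvalue $0$ coming from $x$ is the only spectral value of $0\oplus H$ in $(-\Gamma/2,\Gamma/2)$, and it is simple. Hence $H$ has Morse index $j-1$, and $\|H^{-1}\|\le2/\Gamma$. Then $\|H^{-1}g\|\le2\Phi(x)/\Gamma\le1/2$, and step (N) is taken. As $m\le\|w\|\,\|u\|\le\|w\|/4$, Proposition \ref{Nstep} gives
$$\Phi(x_+)\le\frac{\Phi(x)^2}{\Gamma}\cdot\frac{\sqrt{17}}{4}\cdot\frac{2\Phi(x)}{\Gamma}\le\frac{3\Phi(x)^3}{\Gamma^2}.\qedhere$$
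\end{proof}

The global rate survives a fixed relative error in the function of the Hessian.

\begin{proposition}\label{inexact}
Let $w$ be the step (Q), and let $\widetilde w=(1+e(H))w$, where $e$ is a real Borel function with $|e|\le\eta<1$ on $\spec(H)$. Then
$$\Phi(x-\widetilde w)\le\frac{1+2\eta}{\sqrt2\,(1-\eta)}\,\Phi(x).$$
For $\eta=1/10$, the factor is less than $0.95$.
\end{proposition}
\begin{proof}
Normalise $\|g\|=1$. Then $\|w\|\le1$. Also $\|Tw\|\le\max\{1,|\sigma|\}$, because $|s|\psi(s)\le\max\{1,|\sigma|\}$. By \eqref{block},
$$\|(A-\lambda)(\widetilde w-w)\|^2\le\eta^2\big(1+\max\{1,\sigma^2\}\big)\le2\eta^2\|(A-\lambda)x\|^2 .$$
Together with Proposition \ref{Qstep}, this gives
$$\|(A-\lambda)(x-\widetilde w)\|\le\frac{(1+m)(1+2\eta)}{\sqrt2}\,\|(A-\lambda)x\|.$$
By Lemma \ref{onestep}, $\|P(x-\widetilde w)\|\ge(1-\eta)(1+m)\|Px\|$. Dividing gives the result.
\end{proof}

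{\bf Remark.} For $j=1$ and $\gamma=\|g\|$, one can thus compute the step by a coarse quadrature of
$$\frac1{|h|+\gamma}=\frac2\pi\int_0^\infty\frac{r^2\,dr}{(r^2+h^2)(r^2+\gamma^2)}.$$
Each node requires one linear solve with $H^2+r^2$.

\subsection{Application: eigenfunctions of Schr\"odinger operators}
Let $\Omega\subset\R^d$ be bounded and open, let $V\in L^\infty(\Omega)$, and let $A=-\nabla^2+V$ on $L^2(\Omega)$ with Dirichlet conditions. The resolvent is compact, so every $\lambda_j$ is an isolated eigenvalue. Theorem \ref{main} shows that the algorithm, run in the function space itself, converges in the graph norm to a $j$-th eigenfunction. This holds for every $x_0\in D(A)$ which is not orthogonal to the eigenspace.

The exceptional vectors form a closed subspace of $D(A)$, which meets each line parallel to a $j$-th eigenfunction in at most one point. It is therefore shy in the sense of \cite{hunt}. For this class of problems we thus obtain global avoidance of all unwanted critical points in infinite dimensions. The factor $1/2$ in \eqref{halving} is the same for $A$ and for every symmetric discretisation of $A$.

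\section{Optimisation/Saddle-finding on the sphere of a Euclidean space}

\subsection{Random initial points}
\begin{proof}[Proof of Theorem \ref{random}]
Let $z$ be a unit eigenvector for $\lambda_j$. For $n\ge3$, the density of $\ip{x_0}{z}$ is at most $\sqrt{n/(2\pi)}$. For $n=2$, the probability that $|\ip{x_0}{z}|\le r$ is $\frac2\pi\arcsin r\le r$ when $r\le 1$. In both cases $\|Px_0\|\ge p/\sqrt n$ with probability at least $1-p$. On this event $\Phi(x_0)\le\Delta\sqrt n/p$, and part 1) follows from part 1i) of Theorem \ref{main}.

For part 2), put $\zeta_k=\sqrt2\,\Phi(x_k)/\Gamma$. Theorem \ref{main} gives $\zeta_{k+1}\le\min\{\zeta_k/\sqrt2,\ \zeta_k^2\}$. Hence $\zeta_{k_0}\le1/2$ for
$$k_0=\Big\lceil3+\log_2n+2\log_2\frac{\Delta}{p\Gamma}\Big\rceil ,$$
and then $\tan\angle(x_{k_0+l},v)\le\zeta_{k_0+l}\le2^{-2^l}$. Take $l=\lceil\log_2\log_2(1/\epsilon)\rceil$.
\end{proof}

\subsection{Sharpness of the estimates}
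\begin{proposition}\label{sharp}
Let $j=1$.

1) The constant $1/2$ in \eqref{halving} cannot be lowered, even in $\R^3$.

2) Let $\delta>0$ and $\tau\ne1$. For the step $w=(|H|+\delta\|g\|^\tau)^{-1}g$, the ratio $\Phi(x_+)/\Phi(x)$ is unbounded over symmetric $3\times3$ matrices and unit vectors $x$.

3) Indexed New Q-Newton's method satisfies $\|Px_k\|\le2^k\|Px_0\|$. Hence, if $\lambda_1$ is simple and $x_0$ is uniformly distributed, then with probability at least $1-p$ it takes at least $\frac12\log_2(np)-1$ steps to reach $\|Px_k\|\ge1/2$.
\end{proposition}
\begin{proof}
Let $\sigma>1$ and $0<q<1$, and put $b=q/(\sigma-(1-q)/\sigma)>0$. Take $x=(1,0,0)$ and
$$A=\begin{pmatrix}0&\sqrt q&\sqrt{1-q}\\ \sqrt q&b-\sigma&0\\ \sqrt{1-q}&0&0\end{pmatrix}.$$
Then $\rho=0$, $\|g\|=1$ and $H=\operatorname{diag}(b-\sigma,0)$. The matrix $T=H+\sigma$ is positive definite, and $\ip{g}{T^{-1}g}=\sigma$. So $A+\sigma$ is positive semidefinite and singular, with kernel spanned by $x-T^{-1}g$. That is, $\lambda_1=-\sigma$ and $Px\ne0$.

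Consider $w=(|H|+\delta)^{-1}g$. As $q\to0$, Lemma \ref{onestep} gives
$$m\to\frac{\sigma-1/\sigma}{\sigma+\delta}+\frac1{\delta\sigma},\qquad\|(A-\lambda_1)y\|^2\to\Big(\sigma-\frac1\delta\Big)^2+\Big(1-\frac\sigma\delta\Big)^2 .$$
Letting $q\to0$ and then $\sigma\to\infty$, we obtain
$$\frac{\Phi(x_+)^2}{\Phi(x)^2}\to\frac{1+\delta^{-2}}{4}.$$

1) Since $H$ is singular, the algorithm takes step (Q). This is the case $\delta=1$, in which the limit is $1/2$.

2) Applying the rule with exponent $\tau$ to the matrix $cA$ amounts to replacing $\delta$ by $\delta c^{\tau-1}$ above. A suitable $c>0$ makes this number arbitrarily small.

3) By Lemma \ref{onestep}, it suffices to show that $m\le1$. Here $\sigma\ge0$ and $\nu$ lives on $(0,\infty)$. For step (N) we have $T\ge H>0$, so $m\le\|H^{-1}g\|^2\le1$. For step (Q), normalise $\|g\|=1$. From $1+\sigma\le1+|s-\sigma|+s$ we get $(1+\sigma)\psi/s\le1/s+\psi$. Integrating gives $(1+\sigma)m\le\sigma+1$, as required. The last assertion follows from Markov's inequality, since $\|Px_0\|^2$ has mean $1/n$.
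\end{proof}

\subsection{Global convergence guarantee for the existing algorithms}
\begin{proof}[Proof of Theorem \ref{existing}]
1) Let $Y$ be the span of the vectors $A^ix_0$, $i\ge0$. If $x\in Y$, then $g\in Y$ and $H$ preserves $Y\cap x^\perp$. So all the iterates lie in $Y$, and we may replace $A$ by its restriction to $Y$. Then all eigenvalues are simple, and $Px_0\ne0$, where $P$ now corresponds to the lowest one, $\lambda_1$.

By Lemma \ref{onestep} with $j=1$, each $Px_k$ is a positive multiple of $Px_0$. If some $g_k$ vanishes, then $x_k=Px_0/\|Px_0\|$ and the algorithm stops there. So assume that $g_k\ne0$ for all $k$.

Put $\gamma=\delta\|g\|^\tau$, and let $B$ be $|H+\gamma|$ or $|H|+\gamma$, according to the rule. Then $B>0$ and $B\ge H+\gamma$. Also $\|B\|\le C$ for a constant $C$ independent of $k$. Since $g=Bw/t$ and $t\le1$, we have
$$\rho-\ip{Ax_+}{x_+}=\frac{2\ip{g}{w}-\ip{Hw}{w}}{1+\|w\|^2}\ge\frac{\ip{(2B-H)w}{w}}{1+\|w\|^2}\ge\frac{\gamma\|w\|^2}{1+\|w\|^2}.$$
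Moreover $\|w\|\ge c\min\{1,\|\widehat w\|\}\ge c\min\{1,\|g\|/C\}$. Since $\rho_k$ is bounded below, it follows that $g_k\to0$ and that $\rho_k$ decreases to an eigenvalue $\lambda_*$.

The distance from $x_k$ to the pair of unit eigenvectors for $\lambda_*$ then tends to $0$. At these two points the Hessian is invertible, because $\lambda_*$ is simple. As $\gamma_k\to0$, the norms $\|B_k^{-1}\|$ are bounded. Hence $\widehat w_k\to0$ and $w_k\to0$, and $t_k\ge c$ for large $k$.

Lemma \ref{onestep} and \eqref{secular} give $m_k\ge t_k(\rho_k-\lambda_1)/C$. Therefore, for large $k$,
$$\frac{\|Px_{k+1}\|}{\|Px_k\|}=\frac{1+m_k}{\sqrt{1+\|w_k\|^2}}\ge\frac{1+c(\lambda_*-\lambda_1)/C}{\sqrt{1+\|w_k\|^2}}.$$
If $\lambda_*>\lambda_1$, then $\|Px_k\|\to\infty$, which is absurd. So $\lambda_*=\lambda_1$, and $x_k\to Px_0/\|Px_0\|$.

2) Apply Lemma \ref{onestep} with $\psi\equiv\eta$. On $\spec(T)$ we have $|s|\le\Delta\le1/\eta$, so $m\ge\eta^2\|g\|^2=\|w\|^2$. Hence
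$$\|Px_{k+1}\|^2=\frac{(1+m_k)^2}{1+\|w_k\|^2}\,\|Px_k\|^2\ge\big(1+\eta^2\|g_k\|^2\big)\|Px_k\|^2 .$$
Since $\|Px_k\|\le1$, we get $g_k\to0$, while $\|Px_k\|\ge\|Px_0\|$. From $Pg_k=(\lambda-\rho_k)Px_k$ we get $\rho_k\to\lambda$. Thus $\Phi(x_k)\to0$ by \eqref{residual}, and \eqref{angle} completes the proof.
\end{proof}

{\bf Remark.} The proofs use that $x^\perp$ has codimension one, both in Lemma \ref{interlace} and in the identity \eqref{secular}. We do not know whether a rate independent of the spectrum holds for the analogous algorithm on Grassmannians.

\end{document}
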